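\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal convergence rates for MUON and other stationary optimizers\\ in learning rate windows of prescribed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

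\begin{document}
\maketitle

\begin{abstract}
Near a minimizer with condition number $\chi$, the momentum, Adam, and MUON optimizers need of order $\sqrt\chi$ steps per digit of accuracy. Beretti, Dereich, Do, and Jentzen recently proved this simultaneously for all learning rate sequences in a sufficiently small, unspecified window. We ask what happens when the relative half-width $\tau$ of the window is prescribed. For the three optimizers we determine the number of steps per digit up to absolute constants, for every momentum parameter and every $\tau\le1/2$. For fixed $\tau$ it has order $\chi^{3/2}$ with Polyak's momentum parameter, which is worse than gradient descent, and order $\chi$ with the best parameter. We then optimize over all optimizers whose linearization is a convolution of the past gradients. For every $\tau\in(0,1)$ the optimal exponent of $\chi$ lies strictly between $1/2$ and $1$. It is $1/2+\tau/\pi^2+o(\tau)$ as $\tau\to0$, and it is $1-(1+o(1))/\log_2K$ as the ratio $K$ of the largest to the smallest learning rate tends to infinity. MUON with $O(\log\chi)$ momentum buffers attains both asymptotics. In particular, square-root acceleration survives exactly for $\tau=O(\chi^{-1/2})$ with one buffer and exactly for $\tau=O(1/\log\chi)$ with arbitrarily many.
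\end{abstract}

\tableofcontents

\section{Introduction}

Accelerated gradient descent (GD) methods such as the momentum optimizer \cite{Polyak}, the Adam optimizer \cite{Adam}, and the MUON optimizer \cite{Muon} are usually run with learning rates that change from step to step, whereas Polyak's classical analysis assumes a constant learning rate. The notion of convergence rate in \cite[Definition~1.1]{BDDJ} accounts for this: the error estimate has to hold for all learning rate sequences in an interval $(\Gamma-\delta,\Gamma+\delta)$. In this sense the three optimizers converge with Polyak's rate $(\sqrt\chi-1)/(\sqrt\chi+1)$ near a minimizer with condition number $\chi$; see \cite[Theorem~1.2]{BDDJ}.

There, however, $\delta$ is only required to exist, and it may shrink arbitrarily fast as $\chi$ grows. This suggests the following question. \emph{How much acceleration is left if the width of the learning rate window is prescribed, and which optimizers retain the most?} We make the question precise in Subsection~\ref{ss:def} and state our answer, Theorem~\ref{thm:main}, in Subsection~\ref{ss:main}.

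\subsection{Definition: Rate of convergence in a learning rate window}\label{ss:def}

Throughout, $D\in\N=\{1,2,\dots\}$ is the dimension, $\log$ is the natural logarithm, and $0^0=1$. As in \cite{BDDJ}, an \emph{optimizer} is a sequence $\Phi$ of functions $\Phi_n\colon(\R^D)^n\to\R^D$, $n\in\N$.

\begin{definition}[Rate in a window]\label{def:rate}
Let $\chi\in(1,\infty)$, $\tau\in(0,1)$ and let $\Phi$ be an optimizer. We call $\rho\in(0,1)$ admissible if for every $r>0$ there exists $\Gamma>0$ with the following property. For all $\cL\in C^2(\R^D,\R)$, $\vartheta\in\R^D$ such that $\nabla\cL(\vartheta)=0$ and the Hessian of $\cL$ at $\vartheta$ has its spectrum in $[r,r\chi]$, there exist $\fC,\delta>0$ such that for all $\gamma\colon\N\to[(1-\tau)\Gamma,(1+\tau)\Gamma]$ and all $\Theta\colon\N_0\to\R^D$ with $\|\Theta_0-\vartheta\|<\delta$ and
\begin{equation}
\forall\,n\in\N\colon\quad \Theta_n=\Theta_{n-1}-\gamma_n\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr)
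\end{equation}
we have $\|\Theta_n-\vartheta\|\le\fC\rho^n\|\Theta_0-\vartheta\|$ for all $n\in\N_0$. We denote by $\cG(\Phi,\chi,\tau)$ the supremum of $1-\rho$ over all admissible $\rho$, with $\sup\emptyset=0$.
\end{definition}

Thus $1-\cG$ is the rate, and $1/\cG$ measures the number of steps per digit of accuracy. In contrast to \cite{BDDJ}, the width of the window is given, and its center $\Gamma$ is chosen before the objective function (as it is in the upper bounds of \cite{BDDJ}). We compare optimizers within the following class.

\begin{definition}[Stationary optimizer]\label{def:stat}
Let $c\colon\N_0\to\R$. An optimizer $\Phi$ is stationary with kernel $c$ if there exist positive numbers $\varsigma_n\to1$ such that every $\Phi_n$ vanishes at $0$, is differentiable at $0$, and satisfies
\begin{equation}
\textstyle\Phi_n'(0)(g_1,\dots,g_n)=\varsigma_n\sum_{k=1}^nc_{n-k}g_k .
\end{equation}
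We denote by $\cG_*(\chi,\tau)$ the supremum of $\cG(\Phi,\chi,\tau)$ over all stationary optimizers $\Phi$.
\end{definition}

We do not restrict the signs, the decay, or the memory of the kernel. Our constructions use only the following subclass.

\begin{definition}[Optimizer with several momentum buffers]\label{def:buffers}
Let $b>0$ and let $\Psi\colon\R^D\to\R^D$ satisfy $\Psi(m)=bm+o(\|m\|)$ as $m\to0$ and $\Psi(0)=0$. An optimizer $\Phi$ is a $\Psi$-optimizer with $J\in\N$ buffers if there exist $w_1,\dots,w_J>0$ and $\alpha_1,\dots,\alpha_J\in[0,1)$ such that
\begin{equation}
\textstyle\Phi_n(g_1,\dots,g_n)=\Psi\bigl(\sum_{i=1}^Jw_i\sum_{k=1}^n\alpha_i^{n-k}g_k\bigr).
\end{equation}
For $J\in[1,\infty)$ we denote by $\cG_\Psi(\chi,\tau,J)$ the supremum of $\cG(\Phi,\chi,\tau)$ over all $\Psi$-optimizers with at most $J$ buffers.
\end{definition}

A $\Psi$-optimizer is stationary with kernel $c_j=b\sum_iw_i\alpha_i^j$. Take one buffer with $w_1=1-\alpha$, $\alpha_1=\alpha$. If $\Psi$ is the identity we obtain the momentum optimizer, and if $\Psi$ applies a generalized Newton--Schulz method to each matrix block we obtain MUON; see \cite[Subsection~2.2]{BDDJ}. The latter map is allowed in Definition~\ref{def:buffers}, because it is the composition of a normalization $M\mapsto M/(b_{0,0}\|M\|+b_{0,1})$, $b_{0,1}>0$, with finitely many maps $M\mapsto b_{k,0}M+O(\|M\|^3)$, $b_{k,0}>0$. Adam with momentum parameter $\alpha$ is stationary, its kernel is a positive multiple of $(\alpha^j)$, and $\varsigma_n=(1-\alpha^n)^{-1}$ is its bias correction. GD and RMSprop have the same kernels with $\alpha=0$. As in \cite{BDDJ}, the regularization constants of Adam and RMSprop are positive.

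\subsection{Main result: Optimal convergence rates in learning rate windows}\label{ss:main}

\begin{theorem}\label{thm:main}
Let $D\in\N$ and let $\Psi$ be as in Definition~\ref{def:buffers}. Then the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:one} There is an absolute constant $\fC$ such that for all $\chi>1$, $\tau\in(0,\frac12]$, $\alpha\in[0,1)$ and every momentum, Adam, or MUON optimizer $\Phi$ with momentum parameter $\alpha$ (and, for $\alpha=0$, every GD or RMSprop optimizer)
\begin{equation}
\fC^{-1}\le\frac{\cG(\Phi,\chi,\tau)}{\min\bigl\{1-\alpha,\ \frac{1}{(1-\alpha)\chi},\ \frac{1-\alpha}{\tau^2\chi}\bigr\}}\le\fC .
\end{equation}
\item\label{it:narrow} For every $\eps\in(0,1)$ there exist $\tau_0\in(0,1)$, $\fC>0$ such that for all $\tau\in(0,\tau_0]$, $\chi>1$
\begin{equation}
\fC^{-1}\chi^{-\frac12-(1+\eps)\frac{\tau}{\pi^2}}\le\cG_\Psi\bigl(\chi,\tau,\fC\tau^{-1}\log(2\chi)\bigr)\le\cG_*(\chi,\tau)\le\fC\chi^{-\frac12-(1-\eps)\frac{\tau}{\pi^2}} .
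\end{equation}
\item\label{it:wide} For every $\eps\in(0,1)$ and every $\tau\in(0,1)$ for which $K=\frac{1+\tau}{1-\tau}$ is sufficiently large in terms of $\eps$ there exists $\fC>0$ such that for all $\chi>1$
\begin{equation}
\fC^{-1}\chi^{-1+\frac{1-\eps}{\log_2K}}\le\cG_\Psi\bigl(\chi,\tau,\fC\log(2\chi)\bigr)\le\cG_*(\chi,\tau)\le\fC\chi^{-1+\frac{1+\eps}{\log_2K}} .
\end{equation}
\item\label{it:all} For every $\tau\in(0,1)$ there exist $\eta,\fC>0$ such that for all $\chi>1$
\begin{equation}
\fC^{-1}\chi^{-1+\eta}\le\cG_\Psi\bigl(\chi,\tau,\fC\log(2\chi)\bigr)\le\cG_*(\chi,\tau)\le\fC\chi^{-\frac12-\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

Item~\ref{it:one} is proved in Subsection~\ref{ss:sharp1}, item~\ref{it:narrow} in Subsection~\ref{ss:sharp2}, and items~\ref{it:wide} and~\ref{it:all} in Subsection~\ref{ss:sharp3}.

Polyak's parameter $\alpha=(\sqrt\chi-1)^2/(\sqrt\chi+1)^2$, which is used in \cite{BDDJ}, satisfies $1-\alpha\asymp\chi^{-1/2}$, and the minimum in item~\ref{it:one} is largest for $1-\alpha=\max\{\chi^{-1/2},\tau\}$. For small $\tau$ we therefore obtain the following orders of magnitude.
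\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Optimizer & Steps per digit & Order $\sqrt\chi$ if and only if\\\hline
GD, RMSprop & $\chi$ & never\\
Momentum, Adam, MUON with Polyak's $\alpha$ & $\sqrt\chi+\tau^2\chi^{3/2}$ & $\tau=O(\chi^{-1/2})$\\
Momentum, Adam, MUON with the best $\alpha$ & $\sqrt\chi+\tau\chi$ & $\tau=O(\chi^{-1/2})$\\
Best stationary optimizer & $\chi^{1/2+(1+o(1))\tau/\pi^2}$ & $\tau=O(1/\log\chi)$
\end{tabular}
\end{center}

The constants in items~\ref{it:narrow} and~\ref{it:wide} have different origins. In a narrow window the worst learning rates form a square wave at twice the frequency at which the iterates oscillate, and $1/\pi^2$ comes from the first Fourier coefficient of this wave. In a wide window the worst learning rates stay small until a slow buffer has filled and then become large for a short time. This overshoots unless the buffer weighs at most as much as all faster buffers together. So each time scale can at best double the total weight, and consecutive scales are about a factor $K$ apart. The saving $1/\log_2K$ in the exponent consequently decays only very slowly as the window widens.

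Like the results of \cite{BDDJ}, Theorem~\ref{thm:main} is local and concerns the worst learning rate sequence in the window. We do not determine the exact exponent for intermediate $\tau$, and our lower bounds do not cover non-stationary optimizers.

\subsection{Literature review}

The accelerated local rate is due to Polyak \cite{Polyak} for momentum, to Dereich, Jentzen, and Riekert \cite{DJR} for Adam, and to Beretti, Dereich, Do, and Jentzen \cite{BDDJ} for MUON. From \cite{BDDJ} we take the framework and the strategy of linearizing at the minimizer; the local linearity of Newton--Schulz maps is also used in \cite{JGM,LT}. These works do not determine how wide the window can be.

The closest quantitative results concern gradients with relative errors of size $\tau$; see \cite{Gannot,Vasin}. Vasin et al.\ \cite{Vasin} give a method which needs $O(\sqrt\chi+\tau\chi)$ steps per digit, globally on smooth strongly convex functions. Vasin and Gasnikov \cite{VG} use potential theory to show that the order $\sqrt\chi$ is lost if $\tau\log\chi\to\infty$. Their lower bound perturbs the Hessian by a matrix, in a dimension that grows with the number of steps, and so it does not apply to learning rates. Theorem~\ref{thm:main} shows that for stationary optimizers the same loss occurs with exact gradients in dimension one, and it gives matching constructions with the sharp coefficient.

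Conformal maps were introduced by Tannenbaum \cite{Tannenbaum} to treat an uncertain \emph{constant} gain, and they yield the optimality of Polyak's rate; see \cite{UPS,WCJG}. Lemma~\ref{lem:W} is this classical step, and \eqref{eq:bode} is a gain--phase relation in the sense of Bode \cite{Bode}. For \emph{time-varying} gains the standard tool is the circle criterion \cite{Zames}, which is only sufficient; see \cite{Megretski,Rump} on its conservatism. We use it for item~\ref{it:one}. For the kernels behind item~\ref{it:narrow} it would give the coefficient $1/(2\pi)$ instead of $1/\pi^2$, and we replace it by an estimate for narrow-band sequences. For item~\ref{it:wide} we use a polyhedral Lyapunov function.

Parametric resonance is classical for second-order equations \cite{MW}, and it has been identified in momentum methods with oscillating curvature \cite{Banman,PT}. Lemma~\ref{lem:res} produces it for kernels with arbitrary memory. Lemma~\ref{lem:path} is a signed variant of the familiar computation of the mean of a Markov jump linear system \cite{CFM}. Several momentum buffers are used in \cite{AggMo,AdEMAMix}. Yarotsky \cite{Yarotsky} introduced kernels with a fractional power singularity, together with finite-memory approximations, to balance acceleration against sampling noise, and the kernels in Proposition~\ref{prop:narrowup} are of this type. We know of no earlier lower bound for general kernels under scalar learning rate fluctuations, and of no earlier determination of either asymptotic in Theorem~\ref{thm:main}.

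\subsection{Structure of this article}

Section~\ref{sec:scalar} reduces Definition~\ref{def:rate} to a scalar recursion and provides stability criteria for it. Section~\ref{sec:one} treats the momentum, Adam, and MUON optimizers. Sections~\ref{sec:narrow} and~\ref{sec:wide} treat general stationary optimizers in narrow and in wide windows. In the headings, upper and lower bounds refer to the rate $1-\cG$.

\section{Stability criteria for stationary optimizers}\label{sec:scalar}

In this section we show in Lemma~\ref{lem:lin} that the rate is governed by the kernel. We then give a sufficient condition (Lemma~\ref{lem:suff}) and three necessary conditions (Lemmas~\ref{lem:path}--\ref{lem:res}) for the stability of a kernel.

\subsection{Reduction to a scalar recursion}

\begin{definition}[Stable kernel]
Let $c\colon\N_0\to\R$. For $h\colon\N\to\R$ let $x_0^h=1$ and
\begin{equation}\label{eq:rec}
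\textstyle m_n^h=\sum_{k=0}^{n-1}c_{n-1-k}x_k^h,\qquad x_n^h=x_{n-1}^h-h_nm_n^h\qquad(n\in\N).
\end{equation}
Let $\lambda>0$, $\chi>1$, $\tau,\rho\in(0,1)$. We call $c$ $(\tau,\rho)$-stable at $\lambda$ if $\rho^{-n}|x_n^h|$ is bounded uniformly in $n\in\N_0$ and $h\colon\N\to[(1-\tau)\lambda,(1+\tau)\lambda]$. We call $c$ $(\chi,\tau,\rho)$-stable if there exists $a>0$ such that $c$ is $(\tau,\rho)$-stable at every $\lambda\in[a,a\chi]$.
\end{definition}

The last property is preserved when $c$ is multiplied by a positive number, and in this way we can arrange $a=1$. We also note the following \emph{superposition principle}: adding $u$ to $x_k$ in \eqref{eq:rec} changes $x_{k+n}$ by $ux_n^{h'}$, where $h'_j=h_{k+j}$.

\begin{lemma}\label{lem:lin}
Let $\chi>1$, $\tau,\rho\in(0,1)$ and let $\Phi$ be a stationary optimizer with kernel $c$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Phi$ is a $\Psi$-optimizer, Adam, or RMSprop, if $c$ is $(\chi,\tau,\rho)$-stable, and if $\sum_j|c_j|\rho^{-j}<\infty$, then $\cG(\Phi,\chi,\tau)\ge1-\rho$.
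\item If $\cG(\Phi,\chi,\tau)>1-\rho$, then $c$ is $(\chi,\tau',\rho)$-stable for every $\tau'\in(0,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
(i) For every $\eta>0$ there exist $N\in\N$, $\delta>0$ such that for $n\ge N$ and $\max_k\|g_k\|\le\delta$
\begin{equation}\label{eq:unif}
\textstyle\bigl\|\Phi_n(g_1,\dots,g_n)-\sum_{k=1}^nc_{n-k}g_k\bigr\|\le\eta\sum_{k=1}^n|c_{n-k}|\,\|g_k\| .
\end{equation}
For $\Psi$-optimizers this holds because $\sum_j|c_j|<\infty$. For Adam and RMSprop it holds because $\varsigma_n\to1$ and the square root in their denominators is at most $\max_k\|g_k\|$.

Fix $\rho'\in(\rho,1)$, put $\Gamma=a/r$, let $\cL,\vartheta,\gamma,\Theta$ be as in Definition~\ref{def:rate}, and let $H$ be the Hessian at $\vartheta$. Put $E_n=\Theta_n-\vartheta$, $M_n=\max_{k\le n}(\rho')^{-k}\|E_k\|$, $u_0=E_0$, and
\[
\textstyle u_n=E_n-E_{n-1}+\gamma_nH\sum_{k=0}^{n-1}c_{n-1-k}E_k\qquad(n\in\N).
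\]
Diagonalizing $H$ and using superposition gives $\|E_n\|\le\fC_0\sum_{k=0}^n\rho^{n-k}\|u_k\|$, with $\fC_0$ independent of $\gamma$. By \eqref{eq:unif}, the expansion $\nabla\cL(\vartheta+E)=HE+o(\|E\|)$, and the summability assumption, there are $N$ and $\delta'>0$ such that
\[
\|u_n\|\le(2\fC_0)^{-1}(1-\rho/\rho')(\rho')^nM_{n-1}\qquad\text{if }n\ge N\text{ and }M_{n-1}\le\delta'.
\]
For $n<N$, differentiability at zero gives $\|u_n\|=O(\|E_0\|)$ as $E_0\to0$, uniformly in $\gamma$. Hence, for small $E_0$ and some $\fC_1\ge1$, we have $M_n\le\fC_1\|E_0\|+M_{n-1}/2$ as long as $M_{n-1}\le\delta'$. If also $2\fC_1\|E_0\|\le\delta'$, induction yields $M_n\le2\fC_1\|E_0\|$ for all $n$. So every $\rho'\in(\rho,1)$ is admissible.

(ii) Take $r=1$, the corresponding $\Gamma$, a number $\lambda\in[\Gamma,\Gamma\chi]$, and $\cL(\theta)=\lambda\|\theta\|^2/(2\Gamma)$. Let $\Theta_0=tv$ with a unit vector $v$. By the chain rule $\Theta_n/t\to x_n^hv$ as $t\to0$, where $h_n=\varsigma_n\gamma_n\lambda/\Gamma$. Thus $|x_n^h|\le\fC\rho^n$ for all $h$ in the box $\mathcal B=\prod_n[(1-\tau)\varsigma_n\lambda,(1+\tau)\varsigma_n\lambda]$. Choose $N$ such that all factors of $\mathcal B$ with index $n\ge N$ contain $I=[(1-\tau')\lambda,(1+\tau')\lambda]$.

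There exist $k\ge N$ and $h\in\mathcal B$ with $m_k^h\ne0$. Otherwise $x^h_{N-1}=\lim_nx^h_n=0$ on $\mathcal B$, although $x^h_{N-1}$ is a polynomial in $h_1,\dots,h_{N-1}$ with constant term $1$. Keep $h_1,\dots,h_{k-1}$, choose two different admissible values of $h_k$, and continue both sequences with an arbitrary $h'\colon\N\to I$. By superposition the two solutions differ at time $k+n$ by a fixed nonzero multiple of $x_n^{h'}$. Hence $c$ is $(\tau',\rho)$-stable at $\lambda$.
\end{proof}

For a kernel $c\neq0$ and $\lambda>0$ we use from now on the formal series
\begin{equation}\label{eq:CFT}
C(z)=\sum_{j\ge0}c_jz^j,\qquad F=\frac{1-z}{zC},\qquad X=\frac1{1-z+\lambda zC},\qquad T=\lambda zCX=1-(1-z)X=\frac{\lambda}{F+\lambda}.
\end{equation}
Write $T=\sum_{j\ge1}T_jz^j$. Note that $F$ does not depend on $\lambda$. For $h_n=\lambda(1+\Delta_n)$ put $g_0=1$ and $g_n=-\lambda\Delta_nm_n^h$. Then \eqref{eq:rec} reads $x_n^h-x_{n-1}^h+\lambda m_n^h=g_n$, and therefore
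\begin{equation}\label{eq:g}
\sum_{n\ge0}x_n^hz^n=X(z)\sum_{n\ge0}g_nz^n\qquad\text{and}\qquad g_n=-\Delta_n\sum_{j=1}^nT_jg_{n-j}\quad(n\in\N).
\end{equation}

\subsection{A sufficient condition for stability}

\begin{lemma}\label{lem:suff}
Let $\tau,\rho\in(0,1)$ and $c_j=\sum_{i=1}^Jw_i\alpha_i^j$ with $w_i>0$, $\alpha_i\in[0,\rho^2)$. Let $\varphi(\omega)=-F(\rho^{-1}e^{-\mathrm i\omega})$ and let $\cP$ be the convolution on $\ell^2(\Z)$ which multiplies the mode $(e^{\mathrm in\omega})_n$ by $\varphi(\omega)$. Let $\lambda,\kappa>0$ satisfy $\varphi(0)<\lambda<\varphi(\pi)$ and
\begin{equation}\label{eq:coer}
\|(\lambda-\cP)m+\lambda\Delta m\|\ge\kappa\|m\|\qquad\text{for all real }m\in\ell^2(\Z)\text{ and all }\Delta\colon\Z\to[-\tau,\tau].
\end{equation}
Then $c$ is $(\tau,\rho)$-stable at $\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
On the disc $|z|\le1/\rho$ we have $\Re C>0$, so $\varphi$ is bounded. We claim that $F\ne-\lambda$ on this disc. We have $1/F=\sum_iw_i/F_i$ with $F_i(z)=z^{-1}-1-\alpha_i+\alpha_iz$. For non-real $z=se^{-\mathrm i\omega}$ all numbers $\Im F_i(z)=(s^{-1}-\alpha_is)\sin\omega$ have the same strict sign, so $F(z)$ is not real. On $(0,1]$ we have $F\ge0$. Each $F_i$ is negative and decreasing on $(1,1/\rho]$ and on $[-1/\rho,0)$. Hence $|F|\le\varphi(0)$ on the first interval and $|F|\ge\varphi(\pi)$ on the second. This proves the claim. It follows that $X$ and $T$ are holomorphic near the closed disc.

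Let $\cT$ be convolution with $(\rho^{-j}T_j)_j$ on the real space $\ell^2(\N_0)\subseteq\ell^2(\Z)$. Its symbol is $\lambda/(\lambda-\varphi)$. For $f\in\ell^2(\N_0)$ and $m=\cT f/\lambda$ we have $f=(\lambda-\cP)m$, so \eqref{eq:coer} gives $\|(I+\Delta\cT)f\|\ge\kappa'\|f\|$ with $\kappa'=\kappa/\|\lambda-\varphi\|_\infty$. The same bound holds for $t\Delta$, $t\in[0,1]$. By the method of continuity $I+\Delta\cT$ is invertible, and its inverse has norm at most $1/\kappa'$. This operator is lower triangular with unit diagonal, so by \eqref{eq:g} its inverse maps $(1,0,0,\dots)$ to $(\rho^{-n}g_n)_n$. The first identity in \eqref{eq:g} now bounds $\rho^{-n}|x_n^h|$ uniformly.
\end{proof}

\subsection{Necessary conditions for stability}

\begin{lemma}\label{lem:path}
Let $c$ be $(\tau,\rho)$-stable at $\lambda$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $|z|<1/\rho$ the function $T$ is holomorphic and $F$ is meromorphic, with $F\ne-\lambda$, $F(0)=\infty$, and $F(1)=0$.
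\item Let $\Omega$ be a set, let $\Delta\colon\Omega\to[-\tau,\tau]$, and let $(Qf)(\xi)=\sum_{\xi'}q(\xi,\xi')f(\xi')$, where $q$ is real and $\sup_\xi\sum_{\xi'}|q(\xi,\xi')|\le R<1/\rho$. Then $I+\Delta T(Q)$ is invertible on the bounded real functions on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Stability excludes $c=0$. The series $X$ is the generating function of $x^h$ for $h\equiv\lambda$, so it converges for $|z|<1/\rho$. Item (i) follows from $T=1-(1-z)X$, $T(0)=0$, $T(1)=1$, and $F=\lambda/T-\lambda$.

For item (ii) regard $g_n$ in \eqref{eq:g} as a function of $(\Delta_1,\dots,\Delta_n)\in[-\tau,\tau]^n$. Since $|g_n|\le\frac{\tau}{1-\tau}|x_n^h-x_{n-1}^h|$ for $n\ge1$, we have $|g_n|\le\fC\rho^n$ uniformly. Put $N_0=I$ and
\[
(N_nf)(\xi_n)=\sum_{\xi_0,\dots,\xi_{n-1}}q(\xi_n,\xi_{n-1})\cdots q(\xi_1,\xi_0)\,g_n\bigl(\Delta(\xi_1),\dots,\Delta(\xi_n)\bigr)f(\xi_0).
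\]
Then $\|N_n\|\le\fC(\rho R)^n$, and \eqref{eq:g} gives $N_n=-\Delta\sum_{j=1}^nT_jQ^jN_{n-j}$. Thus $\sum_nN_nz^n$ is a right inverse of the formal power series $I+\Delta T(zQ)$. The latter has constant term $I$, so the inverse is two-sided. Both series converge absolutely at $z=1$.
\end{proof}

\begin{lemma}\label{lem:W}
Let $c$ be $(\chi,\tau,\rho)$-stable with $a=1$. Then the principal square root
\begin{equation}
W=\sqrt{(F+1)/(F+\chi)}
\end{equation}
is holomorphic on $|z|<1/\rho$ and satisfies $\Re W>0$, $W(\bar z)=\overline{W(z)}$, $W(0)=1$, $W(1)=\chi^{-1/2}$, and $W(z)\ge\frac13$ for $z\in[0,\frac1{2\rho}]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
By Lemma~\ref{lem:path}, $F$ omits $[-\chi,-1]$, so $(F+1)/(F+\chi)$ omits $(-\infty,0]\cup\{\infty\}$. This gives all assertions except the last, which is Harnack's inequality.
\end{proof}

The next lemma says that a weakly damped oscillation can be excited by the learning rates, provided that its first few odd harmonics are not resonant as well.

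\begin{lemma}\label{lem:res}
For every $\eps\in(0,1)$ there exist an odd $M\ge3$ and $\kappa_0\in(0,1)$ with the following property. Let $c$ be $(\tau,\rho)$-stable at $\lambda$ and let $R\in(0,1/\rho)$, $\omega\in\R$, $\kappa\in[-\kappa_0,\kappa_0]$ satisfy
\begin{equation}
F(Re^{-\mathrm i\omega})=-\lambda(1-\mathrm i\kappa)\qquad\text{and}\qquad|F(Re^{-\mathrm ij\omega})|\ge2\lambda\quad(j=3,5,\dots,M).
\end{equation}
Then $|\kappa|\ge(1-\eps)2\tau/\pi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
The square wave $\frac\pi2\operatorname{sign}(\sin2t)$ has Fourier series $2\sum_{k\text{ odd}}k^{-1}\sin2kt$. Rescaling a Fej\'er mean, we obtain a trigonometric polynomial
\[
\textstyle f(t)=2\sin2t+\sum_{k\ge2}f_k\sin2kt\qquad\text{with}\qquad\|f\|_\infty<\frac{\pi}{2(1-\eps)}.
\]
Then $f(t)\cos t-\sin t$ contains only the harmonics $3,5,\dots,M$ for some odd $M\geq 3$. All implied constants below depend only on $f$, and $\kappa_0$ is chosen small in terms of them.

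Let $\Omega=\R$ and $(Qv)(t)=Rv(t-\omega)$. Then $T(Q)$ maps $\Re(Ae^{\mathrm ijt})$ to $\Re(t_jAe^{\mathrm ijt})$, where $t_j=T(Re^{-\mathrm ij\omega})$. By Lemma~\ref{lem:path}(i) and \eqref{eq:CFT} we have $\kappa\ne0$, $t_1=1/(\mathrm i\kappa)$, and $|t_j|\le1$ for $j=3,5,\dots,M$. In particular $T(Q)$ maps $-\kappa\sin t$ to $\cos t$. For $y\in\R$ put
\[
v_y(t)=-\kappa f(t)\cos t+y\sin3t,\qquad d_y=T(Q)v_y .
\]
Then $\|d_y-\cos\|_{C^1}=O(|\kappa|+|y|)$.

We choose $y$ such that $v_y$ and $d_y$ have a common zero. For $|t-\frac\pi2|\le\frac\pi9$ put $y(t)=\kappa f(t)\cos t/\sin3t$, so that $v_{y(t)}(t)=0$. The continuous function $t\mapsto d_{y(t)}(t)=\cos t+O(|\kappa|)$ has a zero $t_*=\frac\pi2+O(|\kappa|)$. Fix $y=y(t_*)=O(\kappa^2)$ and write $v=v_y$, $d=d_y$. Both functions contain only odd harmonics and hence vanish on $Z=t_*+\pi\Z$.

Since $d(t)+\sin(t-t_*)$ vanishes on $Z$ and has derivative $O(|\kappa|)$, we have $|d(t)|\ge\frac12\operatorname{dist}(t,Z)$. The function $v+\kappa fd=\kappa f(d-\cos)+y\sin(3\,\cdot)$ vanishes on $Z$ and has derivative $O(\kappa^2)$. Consequently
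\[
|v|\le|\kappa|\bigl(\|f\|_\infty+O(|\kappa|)\bigr)|d|\le\frac{\pi|\kappa|}{2(1-\eps)}|d| .
\]
If $|\kappa|<(1-\eps)2\tau/\pi$, then $\Delta=-v/d$, extended by $0$ on $Z$, takes values in $[-\tau,\tau]$ and satisfies $(I+\Delta T(Q))v=0$. As $v\ne0$, this contradicts Lemma~\ref{lem:path}(ii).
\end{proof}

\section{Convergence rates of the momentum, Adam, and MUON optimizers}\label{sec:one}

In this section we prove item~\ref{it:one} of Theorem~\ref{thm:main}. Throughout the section $\alpha\in[0,1)$, $\beta=1-\alpha$, and $c_j=\alpha^j$, so that $F(z)=z^{-1}-1-\alpha+\alpha z$.

\subsection{Upper bounds on convergence rates with one buffer}

\begin{prop}\label{prop:oneup}
Let $\chi>1$, $\tau\in(0,\frac12]$, and $1-\rho=\min\{\frac\beta4,\frac1{8\beta\chi},\frac{\beta}{256\tau^2\chi}\}$. Then $\alpha<\rho^2$ and $c$ is $(\chi,\tau,\rho)$-stable.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:oneup}]
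We have $\rho^2-\alpha\ge\beta-2(1-\rho)\ge\beta/2$. Let $a=4\beta(1-\rho)$ and $\lambda\in[a,a\chi]$, so that $\lambda\le\min\{\frac12,\frac{\beta^2}{64\tau^2}\}$. In the notation of Lemma~\ref{lem:suff},
\[
\varphi(\omega)=(1-\rho)(1-\alpha/\rho)+(\rho+\alpha/\rho)(1-\cos\omega)-\mathrm i(\rho-\alpha/\rho)\sin\omega .
\]
Here $0\le\varphi(0)\le\lambda/4$, $\varphi(\pi)>1>\lambda$, $\rho+\alpha/\rho\in[\frac34,2]$, and $\rho-\alpha/\rho\ge\beta/2$. Suppose that $|\varphi(\omega)-\lambda|\le\tau\lambda$. Taking real parts gives $\lambda/8\le1-\cos\omega\le2\lambda\le1$, and hence $\sin^2\omega\ge\lambda/8$. But then
\[
|\Im\varphi(\omega)|\ge\beta\sqrt{\lambda/32}>\beta\sqrt\lambda/8\ge\tau\lambda,
\]
a contradiction. Thus $\min|\varphi-\lambda|>\tau\lambda$. Parseval's identity yields \eqref{eq:coer}, and Lemma~\ref{lem:suff} applies.
\end{proof}

\subsection{Lower bounds on convergence rates with one buffer}

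\begin{prop}\label{prop:onelow}
There is an absolute constant $\fC$ such that $1-\rho\le\fC\min\{\beta,\frac1{\beta\chi},\frac\beta{\tau^2\chi}\}$ whenever $c$ is $(\chi,\tau,\rho)$-stable.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:onelow}]
For $\lambda\in[a,a\chi]$, Lemma~\ref{lem:path}(i) shows that the roots $\xi_1,\xi_2$ of $\xi^2-(1+\alpha-\lambda)\xi+\alpha$ have modulus at most $\rho$. Their product is $\alpha$, so $\rho\ge\sqrt\alpha$ and one of them has modulus at most $\sqrt\alpha\le1-\beta/2$. From $\lambda=|1-\xi_1|\,|1-\xi_2|$ we obtain $(1-\rho)\beta/2\le\lambda\le4$. Hence
\begin{equation}\label{eq:easy}
1-\rho\le\beta,\qquad a\chi\le4,\qquad 1-\rho\le\frac{2a}\beta\le\frac8{\beta\chi}.
\end{equation}

Let $M,\kappa_0$ be given by Lemma~\ref{lem:res} for $\eps=\frac12$, and put $\lambda_0=1-\cos(\pi/M)$. If $a>\lambda_0$, then $\chi<4/\lambda_0$, and the remaining bound follows from $1-\rho\le\beta$. Otherwise let $\lambda=\min\{a\chi,\lambda_0\}\in[a,a\chi]$, and note that $\lambda\ge\lambda_0a\chi/4$. Choose $\omega\in(0,\pi/M]$ with $\lambda=(1+\alpha)(1-\cos\omega)$. Then
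\[
F(e^{-\mathrm i\omega})=-\lambda(1-\mathrm i\kappa),\qquad\kappa=\frac{\beta\sin\omega}\lambda,\qquad\kappa^2\le\frac{2\beta^2}\lambda .
\]
For $3\le j\le M$ we have $|F(e^{-\mathrm ij\omega})|\ge(1+\alpha)(1-\cos3\omega)=(1+2\cos\omega)^2\lambda\ge4\lambda$. Lemma~\ref{lem:res} with $R=1$ gives $\kappa\ge\min\{\kappa_0,\tau/\pi\}\ge\kappa_0\tau/\pi$. Thus $a\chi\le4\lambda/\lambda_0\le8\pi^2\beta^2/(\lambda_0\kappa_0^2\tau^2)$. Inserting this into the inequality $1-\rho\le2a/\beta$ from \eqref{eq:easy} gives the remaining bound.
\end{proof}

\subsection{Sharp convergence rates with one buffer}\label{ss:sharp1}

\begin{proof}[Proof of item~\ref{it:one} of Theorem~\ref{thm:main}]
Each of the optimizers in question has a positive multiple of $(\alpha^j)$ as its kernel. Proposition~\ref{prop:oneup} and Lemma~\ref{lem:lin}(i) bound $\cG$ from below. Proposition~\ref{prop:onelow} and Lemma~\ref{lem:lin}(ii) with $\tau'=\tau/2$ bound it from above.
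\end{proof}

\section{Optimal convergence rates in narrow windows}\label{sec:narrow}

In this section we prove item~\ref{it:narrow} of Theorem~\ref{thm:main}. Both bounds rest on the fact that the phase of $-F$ has to stay about $2\tau/\pi$ away from zero on all frequency scales.

\subsection{Upper bounds on convergence rates in narrow windows}

\begin{prop}\label{prop:narrowup}
For every $\eps\in(0,1)$ there exist $\tau_0\in(0,1)$, $\fC>0$ such that for all $\tau\in(0,\tau_0]$, $\chi>1$ there are $\rho\in(0,1)$, $J\le\fC\tau^{-1}\log(2\chi)$, $w_i>0$, and $\alpha_i\in[0,\rho^2)$ for which $c_j=\sum_{i=1}^Jw_i\alpha_i^j$ is $(\chi,\tau,\rho)$-stable and
\[
1-\rho\ge\fC^{-1}\chi^{-\frac12-(1+2\eps)\frac\tau{\pi^2}} .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:narrowup}]
Let $A$ be large and $\tau$ small. In this proof $o(1)$ refers to $A\to\infty$ and $\tau\to0$ for fixed $\eps$, uniformly in all other variables. At the end we fix $A$ and $\tau_0$ in terms of $\eps$. Put
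\[
\sigma=4(1+\eps)\tau/\pi^2,\qquad p=2-\sigma,\qquad1-\rho=(A^2\chi)^{-1/p},\qquad a=(A\chi)^{-1}.
\]
Since $\frac1p=\frac12+\frac\sigma{2p}$, the asserted bound for $1-\rho$ holds for small $\tau$. Fix $\lambda\in[a,a\chi]=[A(1-\rho)^p,1/A]$.

\emph{Step 1: The kernel.} Let $\mu$ be the beta distribution with parameters $1-\sigma$ and $\sigma$. Comparing its moments with the binomial series gives
\[
(1-\xi)^{\sigma-1}=\int_0^1\frac{\mu(\dd t)}{1-t\xi}\qquad(|\xi|<1).
\]
Define $1=t_0>t_1>\dots>t_J=0$ by $1-\rho t_i=\min\{1,(1-\rho)(1+\tau/A)^i\}$. Then $J\le\fC\tau^{-1}\log(2\chi)$ with $\fC$ depending only on $A$. Let $w_i=\mu([t_i,t_{i-1}))$ and $\alpha_i=\rho^2t_i$. For $t\in[t_i,t_{i-1})$ we have $\rho(t-t_i)\le(\tau/A)(1-\rho t_i)$, and so for $|\xi|\le\rho$
\[
\Bigl|\frac1{1-t_i\xi}-\frac1{1-t\xi}\Bigr|\le\frac{\tau/A}{|1-t\xi|}.
\]
For fixed $\xi$ the numbers $(1-t\xi)^{-1}$ lie in one closed quadrant, whence $\int|1-t\xi|^{-1}\mu(\dd t)\le\sqrt2\,|1-\xi|^{\sigma-1}$. Therefore $C(z)=(1-\rho^2z)^{\sigma-1}(1+O(\tau/A))$ for $|z|\le1/\rho$. For $\omega\in[0,\pi]$ write $v=1-\rho e^{-\mathrm i\omega}=|v|e^{\mathrm i\psi}$ with $\psi\in[0,\frac\pi2)$. The symbol in Lemma~\ref{lem:suff} is then
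\begin{equation}\label{eq:symbol}
\varphi(\omega)=\bar v\,v^{1-\sigma}\bigl(1+O(\tau/A)\bigr)=|v|^pe^{-\mathrm i\sigma\psi}\bigl(1+O(\tau/A)\bigr).
\end{equation}
In particular $\varphi(0)<\lambda<\varphi(\pi)$. It remains to prove \eqref{eq:coer} with $\kappa=\tau\lambda/A$. Suppose that this fails. Then there are a real $m$ with $\|m\|=1$ and $\Delta\colon\Z\to[-\tau,\tau]$ with
\begin{equation}\label{eq:fail}
\|(\lambda-\cP)m+\lambda\Delta m\|\le\tau\lambda/A .
\end{equation}

\emph{Step 2: The sequence $m$ is concentrated near one frequency.} Write $m_n=\frac1{2\pi}\int_{-\pi}^\pi\hat m(\omega)e^{\mathrm in\omega}\,\dd\omega$, and let $\nu$ be the probability measure $\pi^{-1}|\hat m|^2\,\dd\omega$ on $[0,\pi]$. By \eqref{eq:fail} we have $\int|\varphi-\lambda|^2\,\dd\nu\le4\tau^2\lambda^2$. The set $B=\{\omega\in[0,\pi]\colon|\varphi(\omega)-\lambda|\le\sqrt\tau\lambda\}$ hence satisfies
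\begin{equation}\label{eq:outside}
\nu(B^c)\le4\tau\qquad\text{and}\qquad\int_{B^c}|\Im\varphi|\,\dd\nu\le4\tau^{3/2}\lambda .
\end{equation}
Let $N=\lceil\pi\lambda^{-1/p}\rceil\ge\sqrt A$. On $B$, \eqref{eq:symbol} gives $|v|=\lambda^{1/p}(1+o(1))$, so that $|v|=o(1)$ and $1-\rho=o(|v|)$. Since $|v|^2=(1-\rho)^2+4\rho\sin^2(\omega/2)$ and $|v|\cos\psi=1-\rho\cos\omega$, it follows that
\begin{equation}\label{eq:inside}
N\omega=\pi+o(1),\qquad\psi=\tfrac\pi2+o(1),\qquad-\Im\varphi(\omega)=\tau\lambda\bigl(\tfrac2\pi(1+\eps)+o(1)\bigr)\qquad(\omega\in B).
\end{equation}

\emph{Step 3: Testing with the conjugate sequence.} Define $Z_n=\pi^{-1}\int_0^\pi\hat m(\omega)e^{\mathrm in\omega}\,\dd\omega=m_n+\mathrm i\tilde m_n$ with real $\tilde m$. Parseval's identity gives $\|\tilde m\|=1$, $\|Z\|^2=2$, and $\langle(\lambda-\cP)m,\tilde m\rangle=\int\Im\varphi\,\dd\nu$. By \eqref{eq:fail}, the modulus of this number is at most $\tau\lambda(A^{-1}+\sum_n|m_n\tilde m_n|)$. With \eqref{eq:outside} and \eqref{eq:inside} we obtain
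\begin{equation}\label{eq:big}
\textstyle\frac12\sum_n|\Im Z_n^2|=\sum_n|m_n\tilde m_n|\ge\frac2\pi(1+\eps)+o(1).
\end{equation}
On the other hand, \eqref{eq:outside} and \eqref{eq:inside} show, uniformly in $0\le j<N$, that
\[
\sum_n|Z_{n+j}-e^{\mathrm i\pi j/N}Z_n|^2=2\int|e^{\mathrm ij\omega}-e^{\mathrm i\pi j/N}|^2\,\nu(\dd\omega)=o(1).
\]
By the Cauchy--Schwarz inequality also $\sum_n|Z_{n+j}^2-e^{2\pi\mathrm ij/N}Z_n^2|=o(1)$. Averaging over $j$ yields
\[
\frac12\sum_n|\Im Z_n^2|\le\frac{\|Z\|^2}2\,\sup_{s\in\R}\frac1N\sum_{j=0}^{N-1}\Bigl|\sin\Bigl(s+\frac{2\pi j}N\Bigr)\Bigr|+o(1)=\frac2\pi+o(1).
\]
For large $A$ and small $\tau$ this contradicts \eqref{eq:big}. So Lemma~\ref{lem:suff} applies.
\end{proof}

\subsection{Lower bounds on convergence rates in narrow windows}

The Schwarz lemma bounds the logarithmic slope of the function $\cW$ below by $1$, and this leads to the order $\sqrt\chi$. We improve that bound at every intermediate scale. If the slope is close to $1$, then $\cW$ is close to a linear function. This verifies the hypothesis on the harmonics in Lemma~\ref{lem:res}, which in turn pushes the slope down.

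\begin{prop}\label{prop:narrowlow}
For every $\eps\in(0,\frac14)$ there exist $\tau_0\in(0,1)$, $\fC>0$ such that for $\tau\in(0,\tau_0]$ every $(\chi,\tau,\rho)$-stable kernel satisfies
\[
1-\rho\le\fC\chi^{-\frac12-(1-4\eps)\frac\tau{\pi^2}} .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:narrowlow}]
Normalize $a=1$, let $W$ be as in Lemma~\ref{lem:W}, and fix $R\in(1,1/\rho)$. The function $\cW(s)=W(Re^{-s})$ is holomorphic with positive real part near the closed right half-plane. For $s>0$ put $q(s)=s\cW'(s)/\cW(s)$. We claim that there are $A>3$ and $\tau_0$, depending only on $\eps$, such that for $\tau\le\tau_0$
\begin{equation}\label{eq:slope}
A\chi^{-1/2}\le\cW(s)\le A^{-1}\qquad\Longrightarrow\qquad q(s)\le q_*:=1-(1-4\eps)\frac{2\tau}{\pi^2}.
\end{equation}
Fix such an $s$ and write $q=q(s)$. We may assume that $1-q\le\tau$. Let $M,\kappa_0$ be as in Lemma~\ref{lem:res}, let $\nu(\dd y)=2y(1+y^2)^{-2}\,\dd y$, a probability measure on $(0,\infty)$, and choose $Y>1$ with $\nu([1/Y,Y])\ge1-\eps$. We next choose a small $\eta>0$, and afterwards $A$ and $\tau_0$. The constants in $O(\eta)$ are absolute.

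\emph{Step 1: Slope and phase.} For $y>0$ let $u(y)=\frac\pi2-\arg\cW(\mathrm isy)\in(0,\pi)$. The function $\arg\cW$ is bounded, harmonic, and odd under conjugation. Differentiating its Poisson integral at $s$ in the imaginary direction and using the Cauchy--Riemann equations gives $q=\frac2\pi\int\arg\cW(\mathrm isy)\,\nu(\dd y)$, that is,
\begin{equation}\label{eq:bode}
1-q=\frac2\pi\int_0^\infty u\,\dd\nu .
\end{equation}

\emph{Step 2: Near-linearity.} Let $\phi(w)=\frac{w-1}{w+1}$ and $V(w)=\cW(sw)/\cW(s)$. Then $\phi\circ V\circ\phi^{-1}$ maps the unit disc into itself, fixes $0$, and has derivative $q$ there. By Parseval's identity
\[
\int_\R|\phi(V(\mathrm iy))-\phi(\mathrm iy)|^2\frac{\dd y}{\pi(1+y^2)}\le(1-q)^2+(1-q^2)\le2\tau .
\]
By Chebyshev's inequality, the set of $y\in[1/Y,MY]$ with $|V(\mathrm iy)/(\mathrm iy)-1|>\eta$ has Lebesgue measure at most $\tau$ times a constant depending on $M,Y,\eta$. For small $\tau_0$ the set
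\[
E=\bigl\{y\in[1/Y,Y]\colon|V(\mathrm ijy)/(\mathrm ijy)-1|\le\eta\text{ for }j=1,3,\dots,M\bigr\}
\]
therefore satisfies $\nu(E)\ge1-2\eps$.

\emph{Step 3: Resonance.} Let $y\in E$ and $\omega=sy$. For $j=1,3,\dots,M$ put $U_j=-\cW(\mathrm ij\omega)^2=(jy\cW(s))^2(1+O(\eta))$. If $A$ is large, the hypothesis in \eqref{eq:slope} gives $(\eta\chi)^{-1}\le|U_j|\le\eta$. Solving the definition of $W$ for $F$, we find
\[
-F(Re^{-\mathrm ij\omega})=\frac{1+\chi U_j}{1+U_j}=j^2\chi|U_1|\bigl(1+O(\eta)\bigr).
\]
Write the value for $j=1$ as $\lambda(1-\mathrm i\kappa)$ with real $\lambda,\kappa$. For small $\eta$ we have $\lambda\in[1,\chi]$, $|\kappa|\le\kappa_0$, and $|F(Re^{-\mathrm ij\omega})|\ge2\lambda$ for $j=3,5,\dots,M$. Lemma~\ref{lem:res} gives $|\kappa|\ge(1-\eps)2\tau/\pi$.

Moreover $\arg U_1=-2u(y)$ and $u(y)=O(\eta)$. Both $1+\chi U_1$ and $1+U_1$ have their argument in $[-2u(y),0]$. Hence $|\kappa|\le\tan2u(y)\le2u(y)/(1-\eps)$ for small $\eta$, and so $u\ge(1-\eps)^2\tau/\pi$ on $E$. Since $u\ge0$ everywhere, \eqref{eq:bode} yields $1-q\ge(1-2\eps)(1-\eps)^22\tau/\pi^2$. This proves \eqref{eq:slope}.

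\emph{Step 4: Integration.} For $\chi\le A^4$ the proposition holds with $\fC=A^4$. Let $\chi>A^4$ and $s_0=\log R$. By Lemma~\ref{lem:W} we have $\cW(s_0)=\chi^{-1/2}$ and $\cW\ge\frac13$ on $[1,\infty)$. So $s_0<1$, and there is an interval $[s_1,s_2]\subseteq[s_0,1]$ on which $\cW$ passes from $A\chi^{-1/2}$ to $A^{-1}$ while staying between these values. Integrating \eqref{eq:slope} gives
\[
\log(\sqrt\chi/A^2)\le q_*\log(s_2/s_1)\le q_*\log(1/s_0).
\]
As $q_*\ge\frac12$, we get $s_0\le A^4\chi^{-1/(2q_*)}$. Now let $R\uparrow1/\rho$, and use $1-\rho\le\log(1/\rho)$ and $\frac1{2q_*}\ge\frac12+\frac{1-q_*}2$.
\end{proof}

\subsection{Sharp convergence rates in narrow windows}\label{ss:sharp2}

\begin{proof}[Proof of item~\ref{it:narrow} of Theorem~\ref{thm:main}]
The first inequality follows from Proposition~\ref{prop:narrowup} with $\eps/2$ and Lemma~\ref{lem:lin}(i). The second holds because $\Psi$-optimizers are stationary. The third follows from Proposition~\ref{prop:narrowlow} with $\eps/4$ and Lemma~\ref{lem:lin}(ii), on letting $\tau'\uparrow\tau$.
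\end{proof}

\section{Optimal convergence rates in wide windows}\label{sec:wide}

In this section we prove items~\ref{it:wide} and~\ref{it:all} of Theorem~\ref{thm:main}. Throughout the section $K=\frac{1+\tau}{1-\tau}$.

\subsection{Upper bounds on convergence rates in wide windows}

We now use a cascade of first-order lag filters on well separated time scales, each of which almost doubles the weight of the kernel.

\begin{prop}\label{prop:wideup}
Let $\chi>1$, $\tau\in(0,1)$, $\delta\in(0,\frac18]$ and put
\[
u=2-4\delta,\qquad B=200K\delta^{-2},\qquad J=\lceil\log\chi/\log(Bu)\rceil,\qquad b_i=B^{-i},\qquad\rho=1-b_{J+1}.
\]
Then the kernel $c$ with
\begin{equation}
C(z)=\prod_{i=1}^J\frac{1-(1-ub_i)z}{1-(1-b_i)z}
\end{equation}
is $(\chi,\tau,\rho)$-stable and has the form $c_j=\sum_{i=0}^Jw_i(1-b_i)^j$ with $w_i>0$. Moreover $1-\rho\ge B^{-2}\chi^{-1+\log u/\log(Bu)}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:wideup}]
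Put $\mu=u-1=1-4\delta$. The bound for $1-\rho$ follows from $J\le1+\log\chi/\log(Bu)$. Partial fractions give the asserted form of $c$, with
\[
w_0=\prod_{l=1}^J\frac{1-ub_l}{1-b_l}>0,\qquad w_i=\frac{\mu b_i}{1-b_i}\prod_{1\le l\le J,\ l\ne i}\frac{ub_l-b_i}{b_l-b_i}>0\quad(1\le i\le J).
\]

\emph{Step 1: State equations.} Given $h$, let $y^{J+1}=x^h$, and for $i=J,\dots,1$ define sequences $v^i,f^i,y^i$ by
\[
v^i_0=0,\qquad f^i_n=y^{i+1}_n-v^i_n,\qquad v^i_{n+1}=v^i_n+b_if^i_n,\qquad y^i_n=y^{i+1}_n+\mu v^i_n=uy^{i+1}_n-\mu f^i_n .
\]
Passing from $y^{i+1}$ to $y^i$ multiplies the generating function by the $i$th factor of $C$, so $m^h_{n+1}=y^1_n$. We drop the index $n$ and mark values at time $n+1$ by the index $+$. Sums over $l$ range over $\{1,\dots,J\}$. From $y^{i+1}=x^h+\mu\sum_{l>i}v^l$ we get
\begin{equation}\label{eq:y}
\textstyle y^{i+1}_+=y^{i+1}-h_+y^1+\mu\sum_{l>i}b_lf^l .
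\end{equation}

\emph{Step 2: The active scale.} For $0\le j\le J$ let $\ell_j=12\,b_{j+1}u^{1-j}/\delta$. Then $\ell_{j-1}=Bu\,\ell_j$ and $\ell_0/\ell_J\ge\chi$. It thus suffices to prove stability at every $\lambda$ with $(1-\tau)\lambda\in[\ell_j,\ell_{j-1}]$ for some $j\in\{1,\dots,J\}$. Fix such $\lambda$ and $j$. For $h_+$ in the window, $k=h_+u^{j-1}$ satisfies
\begin{equation}\label{eq:k}
\frac{12b_{j+1}}\delta\le k\le\frac{24Kb_j}\delta\le\frac{\delta b_{j-1}}8\le1 .
\end{equation}
Iterating $y^i=uy^{i+1}-\mu f^i$ gives
\begin{equation}\label{eq:force}
\textstyle h_+y^1=k\bigl(y^{j+1}+\mu v^j-\mu\sum_{l<j}u^{l-j}f^l\bigr).
\end{equation}
Define
\[
V=\max\Bigl\{|y^{j+1}|,\ \frac{|v^j|}{1+\delta},\ \max_{i>j}\frac{|v^i|}{2^{i-j}},\ \max_{i<j}\frac{|f^i|}\delta\Bigr\}.
\]
We show that $V_+\le\rho V$. This suffices, because $x^h=y^{j+1}-\mu\sum_{l>j}v^l$ is bounded by a fixed multiple of $V$, and the initial value of $V$ does not depend on $h$.

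\emph{Step 3: Contraction.} For $i>j$ we have $f^i=y^{j+1}-\mu\sum_{j<l<i}v^l-uv^i$, and the first two terms together have modulus at most $2^{i-j}V$. Hence
\begin{equation}\label{eq:c1}
|v^i_+|\le(1-ub_i)2^{i-j}V+b_i2^{i-j}V=(1-\mu b_i)2^{i-j}V\qquad(i>j).
\end{equation}
We also obtain $|f^l|\le3\cdot2^{\max\{l-j,0\}}V$ for all $l$. As $B\ge4$, this implies $\sum_{l>j}b_l|f^l|\le12b_{j+1}V$, and $\sum_{l>i}b_l|f^l|\le6b_{i+1}V$ for $i<j$. Next,
\begin{equation}\label{eq:c2}
|v^j_+|\le(1-b_j)(1+\delta)V+b_jV\le(1-\delta b_j/2)(1+\delta)V .
\end{equation}
In \eqref{eq:force} we have $\mu|v^j|\le(1-3\delta)V$ and $\mu\sum_{l<j}u^{l-j}|f^l|\le\delta V$. With \eqref{eq:y} and \eqref{eq:k} this gives
\begin{equation}\label{eq:c3}
|y^{j+1}_+|\le\bigl(1-k+k(1-2\delta)+12b_{j+1}\bigr)V\le(1-12b_{j+1})V,
\end{equation}
as well as $|h_+y^1|\le2kV$. Finally, for $i<j$ we have $f^i_+=(1-b_i)f^i-h_+y^1+\mu\sum_{l>i}b_lf^l$. By \eqref{eq:k} and $B\ge24/\delta$,
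\begin{equation}\label{eq:c4}
|f^i_+|\le\bigl((1-b_i)\delta+2k+6b_{i+1}\bigr)V\le(1-b_i/2)\delta V\qquad(i<j).
\end{equation}
All contraction factors in \eqref{eq:c1}--\eqref{eq:c4} are at most $1-b_{J+1}=\rho$.
\end{proof}

\subsection{Lower bounds on convergence rates in wide windows}

To see that the factor $2$ per scale cannot be improved, we let the learning rate jump at random between the two ends of the window and weight each path by $-1$ for every completed cycle. Lemma~\ref{lem:path} turns this into a $2\times2$ determinant.

\begin{lemma}\label{lem:two}
Let $c$ be $(\tau,\rho)$-stable at $\lambda$ and put $k=(1-\tau)\lambda$. Let $R\in(0,1/\rho)$ and $0<s<s'\le\frac12$, and assume that $y=F(R(1-s))$ and $y'=F(R(1-s'))$ satisfy $0<y<y'<\infty$. Then
\begin{equation}
\frac{s'}s\ge\frac{(y'-y)(K-1)k}{2(y+k)(y'+Kk)} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
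Let $p_\pm=\frac12\bigl(s+s'\pm\sqrt{s^2+(s')^2}\bigr)\in(0,1)$ and
\[
G=\begin{pmatrix}p_-&-p_-\\p_+&p_+\end{pmatrix},\qquad Q=R(I-G),\qquad\Delta=\begin{pmatrix}-\tau&0\\0&\tau\end{pmatrix}.
\]
The absolute row sums of $Q$ equal $R$. The matrix $G$ has trace $s+s'$ and determinant $ss'$, so its eigenvalues are $s$ and $s'$. By \eqref{eq:CFT} we therefore have $T(Q)=\lambda(S+\lambda I)^{-1}$, where
\[
S=yI+\frac{y'-y}{s'-s}(G-sI)
\]
has the eigenvalues $y$ and $y'$. Its diagonal entries are $y-\zeta(y'-y)$ and $y'+\zeta(y'-y)$, where $\zeta=\frac{s-p_-}{s'-s}$. Since $p_-\le s/2$, we have $\zeta\ge\frac s{2s'}$.

By Lemma~\ref{lem:path}(ii), the real function $t\mapsto\det(I+t\Delta T(Q))$ has no zero in $[0,1]$, so it is positive there. Multiplying its value at $t=1$ by $\det(S+\lambda I)>0$ gives
\[
0<\det\bigl(S+\operatorname{diag}(k,Kk)\bigr)=(y+k)(y'+Kk)-\zeta(y'-y)(K-1)k .\qedhere
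\]
\end{proof}

\begin{prop}\label{prop:widelow}
Let $\tau\in(0,1)$, put
\[
\eta=\frac1{\log K},\qquad P=\eta^2K,\qquad\Lambda=\frac{(P-1)(1-1/K)}{2(1+\eta)^2},
\]
and assume that $\Lambda>1$. Then every $(\chi,\tau,\rho)$-stable kernel satisfies $1-\rho\le20\Lambda\,\chi^{-\log\Lambda/\log P}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:widelow}]
Since $1<\Lambda<P$, we may assume that $\chi\ge20$. Normalize $a=1$, let $W$ be as in Lemma~\ref{lem:W}, and fix $R\in(1,1/\rho)$. Put $N=\lfloor\log(\chi/20)/\log P\rfloor$ and $y_i=(1-\tau)P^i/\eta$ for $0\le i\le N$. As $(1-\tau)/\eta=2\log K/(K+1)\le1$, we have $y_i\le\chi/20$.

When $s$ runs from $1-1/R$ to $1$, the continuous function $W(R(1-s))^2$ runs from $1/\chi$ to $1$. Let $s_i$ be the first $s$ at which it equals $(y_i+1)/(y_i+\chi)$. These levels increase with $i$ and lie in $(1/\chi,1/10]$. By the last assertion of Lemma~\ref{lem:W},
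\[
1-1/R<s_0<s_1<\dots<s_N<\tfrac12,\qquad F(R(1-s_i))=y_i .
\]
For $i<N$ apply Lemma~\ref{lem:two} with $\lambda=P^i\in[1,\chi]$, for which $k=\eta y_i$. We obtain
\[
\frac{s_{i+1}}{s_i}\ge\frac{(P-1)(K-1)\eta}{2(1+\eta)(P+K\eta)}=\Lambda .
\]
Hence $1-1/R\le\Lambda^{-N}\le\Lambda(\chi/20)^{-\log\Lambda/\log P}$. Now let $R\uparrow1/\rho$.
\end{proof}

\subsection{Sharp convergence rates in wide windows}\label{ss:sharp3}

\begin{proof}[Proof of items~\ref{it:wide} and~\ref{it:all} of Theorem~\ref{thm:main}]
The kernel in Proposition~\ref{prop:wideup} has $J+1=O(\log(2\chi))$ buffers, and their parameters $1-b_i$ are less than $\rho$. By Lemma~\ref{lem:lin}(i), the corresponding $\Psi$-optimizer satisfies
\begin{equation}\label{eq:final}
\cG(\Phi,\chi,\tau)\ge B^{-2}\chi^{-1+\log u/\log(Bu)} .
\end{equation}
Let $K\to\infty$ and take $\delta=1/\log K$. Then $u\to2$ and $\log B\sim\log K$, so $\log u/\log(Bu)\sim1/\log_2K$.

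Conversely, for large $K$ the bound in Proposition~\ref{prop:widelow} is continuous in $\tau$. By Lemma~\ref{lem:lin}(ii) with $\tau'\uparrow\tau$ it therefore bounds $\cG_*(\chi,\tau)$. We have $\Lambda/P\to\frac12$ and $\log P\sim\log K$, so $1-\log\Lambda/\log P\sim1/\log_2K$. This proves item~\ref{it:wide}.

For arbitrary $\tau\in(0,1)$, the first inequality in item~\ref{it:all} is \eqref{eq:final} with $\delta=\frac18$. The last one follows from item~\ref{it:narrow} with $\eps=\frac12$, because $\cG_*(\chi,\tau)$ is non-increasing in $\tau$.
\end{proof}

\end{document}
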